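# Sharp Error Exponents of the Asymptotic Bethe Approximations via Zero-Freeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mori and Tanaka derived approximations $Z_{\rm AB}^{(m)}$ of a partition function from graph covers. They showed that the first one improves on the Bethe approximation for a fixed factor graph in a high-temperature limit. In this paper, the accuracy of every $Z_{\rm AB}^{(m)}$ is determined at fixed temperature, uniformly in the size of the graph, under a zero-freeness condition of Lee–Yang type. If $g$ is the girth and $\rho<1$ is a decay rate of correlations, the error of the logarithm per variable is $O(\rho^{g})$ for the Bethe approximation, $O(\rho^{3g/2})$ for $m=1,2$, and $O(\rho^{2g})$ for all $m\ge3$. All three exponents are optimal. A modified series attains arbitrarily large exponents. The results cover the ferromagnetic Ising model in a positive field at every temperature and the hard-core model throughout its uniqueness region.

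**Keywords:** Bethe approximation, edge zeta function, graph cover, loop calculus, Lee–Yang zeros, girth.

## 1 Introduction

The Bethe approximation $Z_{\rm Bethe}$ of a partition function $Z$ is the growth rate of the mean partition function of random graph covers [2]. Mori and Tanaka [1] defined approximations $Z_{\rm AB}^{(m)}$ by keeping $m$ further terms of the asymptotic expansion. They showed that $Z_{\rm AB}^{(1)}$ is better than $Z_{\rm Bethe}$ for a fixed graph in limits such as $\beta\to0$, provided that cycles dominate the loop series. Sparse graphs of growing size were left as an open problem, and no error bound was given for higher orders.

Related expansions have been developed heuristically in physics [4], [5]. Rigorous control of loop corrections is available through polymer expansions [6], [7], [8], which need loop weights small enough to offset the number of connected subgraphs. For the permanent, the optimal girth-dependent error of the uncorrected approximation is known [9]. Watanabe [10] recently showed that finitely many ratios of cover averages generically determine $Z$ algebraically.

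In this paper, the sparse problem is solved for all orders $m$, all finite alphabets and all bounded-degree factor graphs satisfying a zero-freeness condition. Neither small loop weights nor the dominance of cycles is assumed. The main result, Theorem 13, bounds the error both per variable and relative to the total weight of the cycles.

## 2 Factor graph and the asymptotic Bethe approximations

Let $G=(V,F,E)$ be a factor graph with $N$ variable nodes, alphabet $\mathcal X=\{0,\dots,q-1\}$ with $q\ge2$, degrees at most $\Delta$, and no isolated factor node. For non-negative functions $f_i$ and $f_a$, let

$$Z=\sum_{\boldsymbol x}\prod_{i\in V}f_i(x_i)\prod_{a\in F}f_a(\boldsymbol x_{\partial a}).$$

The number $Z_{\rm Bethe}$ is $\exp(-\min F_{\rm Bethe})$, where $F_{\rm Bethe}$ is the Bethe free energy. All walks below are non-backtracking, and a *cycle* is a simple cycle. The symbol $|\cdot|$ counts the edges of a walk or graph. The girth of the bipartite graph $G$ is denoted by $g$.

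At a fixed point of belief propagation (BP) with beliefs $b_i>0$ and $b_a$, put $D_i=\operatorname{diag}(b_i)$ and

$$K^a_{ij}(x,y)=b_a(X_i=x,X_j=y)-b_i(x)b_j(y),\qquad u^a_{i\to j}=D_i^{-1/2}K^a_{ij}D_j^{-1/2}.$$

After the null directions $\sqrt{b_i}$ and $\sqrt{b_j}$ are removed, $u^a_{i\to j}$ is the correlation matrix of [1]. For a walk $P$, let $u(P)$ be the ordered product of these matrices over its consecutive triples $(i,a,j)$. The edge zeta function [11] is given by

$$\log\zeta(\boldsymbol u)=\sum_{\mathfrak p}\sum_{k\ge1}\frac1k\operatorname{tr}u(\mathfrak p)^k. \tag{1}$$

Here $\mathfrak p$ runs over the oriented, cyclically non-backtracking closed walks that are not proper powers, up to rotation. Each is started at a variable node.

A random $M$-cover $\tilde G$ has $M$ copies of each node, joined by an independent uniform matching above each edge. Its partition function is denoted by $Z(M)$. Vontobel [2, Theorem 33] proved

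$$\limsup_{M\to\infty}\mathbb E[Z(M)]^{1/M}=Z_{\rm Bethe}. \tag{2}$$

**Definition 1** (Asymptotic Bethe approximation [1]). If

$$\log\mathbb E[Z(M)]\sim M\log Z_{\rm Bethe}+\sum_{k\ge0}g_kM^{-k/2}, \tag{3}$$

then $Z_{\rm AB}^{(m)}:=Z_{\rm Bethe}\exp(g_0+\dots+g_{m-1})$. In particular, $Z_{\rm AB}^{(0)}=Z_{\rm Bethe}$.

## 3 Zero-free factor graphs

A *graph over $G$* is a finite graph with a locally injective homomorphism to $G$. It is a *partial cover* if each of its factor nodes has the same degree as its image. A partial cover inherits the functions of $G$. Covers and computation trees are partial covers, and deleting a factor node from a partial cover gives another one.

**Definition 2** (Zero-free factor graph). Let $\delta,z_0\in(0,1)$. The factor graph $G$ is *zero-free* with parameters $(q,\Delta,\delta,z_0)$ if its functions are the values at $z_0$ of functions $f_i(\cdot\,;z)$ and $f_a(\cdot\,;z)$ with the following properties. They are analytic and bounded by $1/\delta$ on $|z|<1$, they are real for real $z$, and:

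- **(Z1)** At $z=0$, each $f_i$ is a probability vector. Moreover, either every $f_a$ is identically 1, or every $f_i$ is the point mass at 0 and $f_a(0,\dots,0)=1$ for every $a$.
- **(Z2)** For $|z|<1$, the partition function of every partial cover is nonzero. This remains true when each entry $f_i(x;z)$, at each of its variable nodes, is multiplied by its own factor $1+\epsilon_{i,x}$ with complex $|\epsilon_{i,x}|\le\delta$.
- **(Z3)** At $z=z_0$, every variable of every partial cover takes each value with probability at least $\delta$.

Conditions of this kind underlie Barvinok's interpolation method [12]. Zeros were also used in [13] to study chromatic polynomials at large girth.

**Example 3.** The following models are zero-free on all graphs of maximum degree $\Delta$, with parameters independent of the graph. In each case, (Z3) follows from elementary conditioning on the neighbors of a variable.

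(a) *Ferromagnetic Ising model.* Let $f_a(x,y)=e^{-2J_a\mathbf 1[x\ne y]}$ and $f_i(x)=e^{-2h_ix}$, with all $J_a,h_i$ in a fixed compact subset of $(0,\infty)$. The Lee–Yang theorem [14] states that $Z\ne0$ when $f_i(x)=\lambda_i^x$ with all $|\lambda_i|<1$. If $h>0$ is a lower bound on the fields, take $z_0=e^{-h}$ and $f_i(x;z)=(e^{-2h_i}z/z_0)^x$.

(b) *Hard-core model.* Let $\Delta\ge3$, $f_a(x,y)=1-xy$ and $f_i(x)=\lambda^x$, where $0<\lambda<\lambda_c:=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. By [15, Theorem 4.2], there is $\delta'>0$ such that $Z\neq0$ whenever each activity is within distance $\delta'$ of $[0,\lambda]$. Take $f_i(x;z)=\varphi(z)^x$. Here $\varphi$ is the Riemann map onto the $\delta'/2$-neighborhood of $[0,\lambda]$ with $\varphi(0)=0$ and $\varphi'(0)>0$.

(c) *Weak interactions.* Let the alphabet and factor degrees be arbitrary. Suppose that the $f_i$ are probability vectors bounded below and that $|f_a-1|\le\kappa$. Take $z_0=1/2$ and $f_a(\cdot\,;z)=1+2z(f_a-1)$. In the expansion of the product of factors, a connected set of $n$ factor nodes has normalized weight at most $(2^{\Delta+1}\kappa)^n$ when $\delta\le1/3$. The Kotecký–Preiss criterion [16] gives (Z2) if $\kappa$ is small in terms of $\Delta$. ∎

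From now on, $G$ is zero-free. Fix radii $z_0<\sigma'<\sigma<1$. Logarithms of analytic functions are the branches vanishing at $z=0$. The letter $C$ denotes constants depending on the parameters and on quantities declared fixed. Unless stated otherwise, they do not depend on $G$.

The next lemma uses the link between zeros and influences found in [17]. Let $\langle\cdot\rangle$ denote the normalized complex expectation, and let $I_{i,x}=\mathbf 1[X_i=x]$.

**Lemma 4.** *Every partial cover $G'$ satisfies the following.*

(a) *For $|z|<1$ and distinct nodes $i_1,\dots,i_k$, one has $|\langle I_{i_1,x_1}\cdots I_{i_k,x_k}\rangle|\le(2/\delta)^k$.*

(b) *For $|z|<1$, one has $\sum_{j,y}|\operatorname{Cov}(I_{i,x},I_{j,y})|\le9/\delta^2$.*

(c) *On each fixed smaller disk, $|\log(Z(G')/Z(G'-a))|\le C$ and $|\log\sum_xf_i(x)|\le C$.*

*Proof.* (a) Let $p(\epsilon)=\langle\prod_l(1+\epsilon_lI_{i_l,x_l})\rangle$. If all $|\epsilon_l|\le\delta$, the polynomial $t\mapsto p(t\epsilon)$ has degree at most $k$, equals 1 at 0, and has no zero in $|t|\le1$. Hence $|p(\epsilon)|\le2^k$, and Cauchy's estimate gives the claim.

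(b) After a perturbation in (Z2) of size at most $\delta/3$, a second one of that size is still allowed. The perturbed value of $\langle I_{i,x}\rangle$ is therefore bounded by $3/\delta$. Its derivative with respect to $\epsilon_{j,y}$ at the origin is the covariance. Apply Cauchy's estimate along the complex line that aligns the phases of these derivatives.

(c) The ratio equals $\langle f_a\rangle_{G'-a}$, which is bounded by (a). It has no zeros and equals 1 at $z=0$, so the Borel–Carathéodory inequality bounds its logarithm. The same argument applies to $\sum_xf_i(x)$, the partition function of a single node. ∎

## 4 Loop calculus on the zero-free disk

### 4.1 Messages and loop weights

Start BP from $m^0_{i\to a}=f_i/\sum_xf_i(x)$ and iterate

$$\hat m^t_{a\to i}(x)=\sum_{\boldsymbol x_{\partial a}:\,x_i=x}f_a(\boldsymbol x_{\partial a})\prod_{j\in\partial a\setminus i}m^t_{j\to a}(x_j),\qquad m^{t+1}_{i\to a}=\frac{f_i\prod_{b\in\partial i\setminus a}\hat m^t_{b\to i}}{W^t_{i\to a}}.$$

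The constant $W^t_{i\to a}$ makes the entries sum to 1. The following argument is in the spirit of [18].

**Lemma 5.** *The messages converge locally uniformly on $|z|<1$. For the limits, put*

$$Z_a=\sum_{\boldsymbol x_{\partial a}}f_a\prod_{i\in\partial a}m_{i\to a},\qquad m_{a\to i}=\frac{\hat m_{a\to i}}{Z_a},\qquad Z_i=\sum_xf_i\prod_{a\in\partial i}m_{a\to i}.$$

*On each fixed smaller disk, the messages, $\log Z_a$ and $\log Z_i$ are bounded by $C$.*

*Proof.* The vector $m^t_{i\to a}$ is the root marginal of a computation tree $\mathcal T^t_{i\to a}$, so it is bounded by Lemma 4(a). The number $W^t_{i\to a}/\sum_xf_i(x)$ is the ratio of the partition functions of $\mathcal T^{t+1}_{i\to a}$ with and without the factor nodes at its root. The time-$t$ version of $Z_a$ is a ratio of the same kind. Lemma 4(c) bounds their logarithms.

By (Z1), the update map at $z=0$ is constant near $m^0$, with value $m^0$. Induction gives $m^{t+1}-m^t=O(z^{t+1})$. By the Schwarz lemma, each entry of this difference is at most $C|z|^{t+1}$, which proves convergence. Finally, $Z_i=W_{i\to a}/\prod_{b\in\partial i\setminus a}Z_b$ for any $a\in\partial i$, and an isolated node is covered by Lemma 4(c). ∎

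The Bethe partition function evaluated at this fixed point is $Z_*:=\prod_iZ_i\prod_aZ_a$. The matrices $u^a_{i\to j}$ always refer to this fixed point at $z_0$. By (Z3), all $m_{i\to a}(x)$ and $b_i(x)$ are at least $\delta$ there.

The loop calculus of [19], [1] will be used in its projector form, as in [7]. Give each factor node the tensor $T_a=f_a/Z_a$. Give each variable node the diagonal tensor $T_i$ with entries $f_i(x)/Z_i$. Contracting a tensor with the incoming messages on all legs but one gives the outgoing message, and $m_{i\to a}\cdot m_{a\to i}=1$. Hence

$$\Pi_{i,a}:=I-m_{a\to i}m_{i\to a}^{\mathsf T}$$

satisfies $m_{i\to a}^{\mathsf T}\Pi_{i,a}=0$ and $\Pi_{i,a}m_{a\to i}=0$.

For a graph $H$ over $G$, define its *weight* $\mathcal Z(H)$ as the contraction of the tensors at its nodes, with $\Pi$ on each edge and incoming messages on the unused legs. The row index of $\Pi$ faces the variable node. The weight is multiplicative over components and vanishes if $H$ has a node of degree one.

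For $S\subseteq E$, let $R(S)$ be the same contraction with the identity in place of $\Pi$. Expanding the identity gives

$$R(S)=\sum_{S'\subseteq S}\mathcal Z(S'),\qquad R(E)=Z/Z_*. \tag{4}$$

At $z=0$, on one side of the bipartition, every tensor is the product of its outgoing messages and is annihilated by any adjacent $\Pi$. At least $|H|/\Delta$ nodes on that side meet an edge of $H$. Therefore

$$\mathcal Z(H)\text{ vanishes at }z=0\text{ to order at least }|H|/\Delta. \tag{5}$$

**Lemma 6.** *The function $R(S)$ has no zeros in $|z|<1$. For $e\in S$ and $|z|\le\sigma$,*

$$|\log R(S)-\log R(S-e)|\le C.$$

*Proof.* Form a partial cover $S^t$ from all nodes of $G$ and the edges in $S$ as follows. For each $(i,a)\notin S$, attach $\mathcal T^t_{i\to a}$ to $a$. Also attach to $i$ a new copy of $a$ carrying the trees $\mathcal T^t_{j\to a}$ for $j\in\partial a\setminus i$.

Divide $Z(S^t)$ by the partition functions of all the attached trees. The quotient has no zeros, equals 1 at $z=0$, and converges locally uniformly to $R(S)Z_*\prod_{(i,a)\notin S}Z_a$. Hurwitz's theorem gives the first claim.

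Let $e=(i,a)$, and let $a'$ be the corresponding new copy of $a$ in $(S-e)^t$. Deleting $a$ and $a'$ leaves the disjoint union of $S^t-a$ and the additional trees. Thus

$$\frac{R(S-e)}{R(S)}=\frac1{Z_a}\lim_{t\to\infty}\frac{Z((S-e)^t)}{Z((S-e)^t-a-a')}\cdot\frac{Z(S^t-a)}{Z(S^t)}.$$

Lemmas 4(c) and 5 complete the proof. ∎

### 4.2 Decay along walks

For a walk $P=(o_0,\dots,o_\ell)$, define the matrix $U(P)=\Pi T_{o_1}\Pi\cdots T_{o_{\ell-1}}\Pi$. Messages are placed on the unused legs, and each $\Pi$ is transposed as the direction requires. Reversing $P$ transposes $U(P)$. On $|z|\le\sigma$, a concatenation satisfies

$$\|U(PP')\|\le C\|U(P)\|\,\|U(P')\|. \tag{6}$$

**Lemma 7.** *There is $\bar\rho<1$, depending only on the parameters, such that*

$$\sum_{P\text{ from }o,\ |P|=\ell}\ \max_{|z|\le\sigma}\|U(P)\|\le C\bar\rho^{\,\ell}$$

*for every node $o$ and every $\ell\ge1$. At $z_0$, one has $\|U(P)\|\le C\|u(P)\|$, and*

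$$\sum_{P\text{ from }o,\ |P|=\ell}\|u(P)\|\le A\rho_0^\ell\qquad\text{for all }o,\ell \tag{7}$$

*holds with $\rho_0=\bar\rho$ and some $A\le C$.*

*Proof.* Let $P=(i,a,\dots,b,j)$ join two variable nodes. In the computation tree rooted at $i$, the covariance matrix of its endpoints converges to

$$K(P)_{xy}=m_{i\to a}(x)\,U(P)_{xy}\,m_{j\to b}(y). \tag{8}$$

To see this, expand the identity on every edge of $P$ in the limiting joint law. The term with no $\Pi$ is $b_i(x)b_j(y)$. A term with $\Pi$ on some but not all edges vanishes at an interior node.

Lemma 4(b) and Fatou's lemma give $\sum_{P\text{ from }i}\|K(P)\|\le C$ throughout the unit disk. Fix $\sigma''\in(\sigma,1)$. Cauchy's formula on a larger circle then gives

$$\sum_{P\text{ from }i}\ \max_{|z|\le\sigma''}\|K(P)\|\le C.$$

The function $h=m_{i\to a}(x)m_{j\to b}(y)$ satisfies $|h|\le C$ on the unit disk and $|h(z_0)|\ge\delta^2$. Such functions form a compact family by Montel's theorem, and none is identically zero. By compactness, each has a centered circle of radius in $[\sigma,\sigma'']$ on which $|h|\ge1/C$. Divide (8) by $h$ on that circle and apply the maximum principle. This gives

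$$\max_{|z|\le\sigma}\|U(P)\|\le C\max_{|z|\le\sigma''}\|K(P)\|.$$

Walks that begin or end at factor nodes are handled by trimming their end edges and using (6).

Let $\xi_\ell(o)$ be the first sum in the statement, and let $\xi_\ell=\max_o\xi_\ell(o)$. It has been shown that $\sum_\ell\xi_\ell(o)\le C$. By (6), $\xi_n(o)\le C\xi_\ell(o)$ for $\ell\le n$, so $\xi_n\le C/n$. Since also $\xi_{n+n'}\le C\xi_n\xi_{n'}$, the decay is exponential.

At $z_0$, the matrix $T_i$ between the legs $a,a'$ is $\operatorname{diag}(m_{i\to a}m_{i\to a'}/b_i)$. Hence (8) gives $u(P)=D_i^{-1/2}K(P)D_j^{-1/2}$. The messages $m_{i\to a}$ and beliefs $b_i$ are bounded below, so $\|U(P)\|$ and $\|u(P)\|$ are comparable for walks between variable nodes. Trimming gives the remaining claims. ∎

The same computation shows that a cycle $\gamma$ over $G$ has weight $\mathcal Z(\gamma)=\operatorname{tr}u(\gamma)$ at $z_0$, as in [1].

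In what follows, $A$ and $\rho_0\in(0,1)$ are **any** fixed constants satisfying (7), and $\rho\in(\rho_0,1)$ is fixed. For a homogeneous pairwise model on a $\Delta$-regular graph, one can take $\rho_0^2=(\Delta-1)\|u\|$.

## 5 Expansion by cycle rank

### 5.1 Clusters of loops

A *loop* is a connected graph over $G$ of minimum degree at least two, taken up to isomorphism over $G$. The *rank* $c(H)$ of a connected graph is its number of edges minus its number of nodes plus one.

A *cluster* is a tuple $\mathbf H=(H_1,\dots,H_p)$ of loops whose images have connected union. Put

$$c(\mathbf H)=\sum_jc(H_j),\qquad|\mathbf H|=\sum_j|H_j|,\qquad w(\mathbf H)=\prod_j|\mathcal Z(H_j)|.$$

A cluster is *plain* if it is a single loop mapped injectively, that is, a subgraph of $G$. Let $\tau(\mathbf H)$ be $0$ for plain clusters of rank one, $1/2$ for plain clusters of rank two, and $1$ for all other clusters.

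Lemmas 8 and 9 have two readings, with the same proofs. In the *real reading*, everything is evaluated at $z_0$. In the *complex reading*, each absolute value or norm is replaced by its maximum on $|z|\le\sigma$, and $\rho_0,\rho$ are replaced by $\bar\rho$ and a number in $(\bar\rho,1)$.

**Lemma 8.** *Fix $r$ and $k$, and let all sums over clusters be restricted to $c(\mathbf H)\le r$.*

(a) *The sum of $|\mathbf H|^kw(\mathbf H)$ over clusters with $|\mathbf H|\ge n$ whose image contains a given node is at most $C\rho^n$.*

(b) *Every cluster satisfies $|\mathbf H|\ge(1+\tau(\mathbf H))g$.*

(c) *There is $K=K(r)$ with the following property. Let $\alpha(\gamma)$ be the maximum of $\prod_P\|U(P)\|$ over the ways of cutting a cycle $\gamma$ into at most $K$ walks. Then, for $\tau\in\{1/2,1\}$,*

$$\sum_{\tau(\mathbf H)\ge\tau}|\mathbf H|^kw(\mathbf H)\le C\rho^{\tau g}\sum_{\text{cycles }\gamma\subseteq G}\alpha(\gamma).$$

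*Proof.* (a) Cut the loops at their nodes of degree at least three, of which there are at most $2r$. Cut also at a preimage of the given node, and at no more than $2(p-1)$ nodes witnessing that the union of the images is connected. This produces a bounded number of walks, and $w(\mathbf H)\le C\prod_P\|U(P)\|$.

The cluster is determined by these walks and one of boundedly many gluing patterns. The walks can be ordered and oriented so that each starts, in $G$, at the given node or at an endpoint of an earlier walk. Sum over them in reverse order using Lemma 7. For prescribed lengths with total $\ell$, the result is at most $C\rho_0^\ell$. There are at most $\ell^C$ choices of lengths, and $\sum_{\ell\ge n}\ell^C\rho_0^\ell\le C\rho^n$.

(b) Among the walks of positive length in the $H_j$ whose endpoints have the same image, let $Q$ be a shortest one. By minimality, $Q$ is mapped bijectively on edges onto a cycle $\gamma$ of $G$. Every cycle in an $H_j$ has length at least $|\gamma|$, and so does every path between distinct nodes with the same image. It suffices to prove

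$$|\mathbf H|\ge(1+\tau(\mathbf H))|\gamma|. \tag{9}$$

If $p\ge2$ or $H_1$ has a bridge, there are two disjoint cycles, so $|\mathbf H|\ge2|\gamma|$. If $H_1$ has no bridge and is not mapped injectively, Menger's theorem gives two edge-disjoint paths between two nodes with the same image. Again $|\mathbf H|\ge2|\gamma|$.

In the remaining case the cluster is plain. Take a connected subgraph of rank $c=\min\{c(H_1),3\}$. It is planar, since $K_{3,3}$ and $K_5$ have ranks 4 and 6. Each of its $c+1$ faces has at least $|\gamma|$ boundary edges, so $2|\mathbf H|\ge(c+1)|\gamma|$. This proves (9).

(c) Cut as in (a), using the ends of $Q$ in place of the given node, and list the pieces of $Q$ first. Their number is bounded by some $K(r)$. Given $\gamma$, there are at most $|\gamma|^C$ choices for them, and the product of their norms is at most $\alpha(\gamma)$. By (9), the other pieces have total length $\ell\ge\tau|\gamma|$. The contribution of $\gamma$ is therefore at most

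$$C\alpha(\gamma)\sum_{\ell\ge\tau|\gamma|}\ell^C\rho_0^\ell\le C\alpha(\gamma)\rho^{\tau g}.\qquad∎$$

### 5.2 Linked weights and the remainder

Following the linked-cluster, or cluster-cumulant, expansion [20], define

$$\phi(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\log R(S')\qquad(S\subseteq E).$$

By (4), $\log R$ is additive over components and is unchanged by deleting a pendant edge. Hence $\phi$ is supported on plain loops, and

$$\log R(S)=\sum_{\text{loops }H\subseteq S}\phi(H). \tag{10}$$

These quantities are real at $z_0$, since each $R(S)$ is positive on $(-1,1)$.

**Lemma 9.** *For every loop $H\subseteq G$, the function $\phi(H)$ vanishes at $z=0$ to order at least $|H|/\Delta$. For fixed $r$ and $c(H)\le r$,*

$$|\phi(H)-\mathcal Z(H)|\le C\omega(H).$$

*Here $\omega(H)$ is the sum of $w(\mathbf H)$ over the tuples of at least two and at most $K'(r)$ loops contained in $H$ whose union is $H$, for a suitable constant $K'(r)$.*

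*Proof.* The nodes of degree at least three split $H$ into at most $3c(H)$ branches; a cycle counts as one branch. Every loop in $H$ is a union of branches. Möbius inversion of (10) over sets of branches gives $e^{\phi(H)}=X/Y$. Here $X$ and $Y$ are the products of $R(S)$ over the unions $S$ omitting an even and an odd number of branches, respectively.

By (4), $X$ and $Y$ are polynomials in the weights of the loops in $H$. Regard these weights as indeterminates. If all those containing a given branch are set to zero, then $X=Y$. Thus the loops in each monomial of $X-Y$ cover $H$. Together with (5), this proves the claim on the order of vanishing.

The linear part of $X-Y$ is $\mathcal Z(H)$. Every monomial of $X-Y-\mathcal Z(H)Y$ therefore has degree at least two and covers $H$. The degrees and coefficients are bounded in terms of $r$.

Deleting at most $r$ edges turns any $S\subseteq H$ into a forest, for which $R=1$. By Lemma 6, $1/Y$ and $\phi(H)$ are bounded. It follows that

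$$|e^{\phi(H)}-1-\mathcal Z(H)|\le C\omega(H).$$

Since $|\mathcal Z(H)|^2\le\omega(H)\le C$, one also has $|e^{\phi(H)}-1|^2\le C\omega(H)$.

It remains to use $|e^\phi-1-\phi|\le C|e^\phi-1|^2$. This holds for bounded real $\phi$. In the complex reading, if $\max|e^\phi-1|\le1/2$, then $\phi$ is the principal logarithm of $e^\phi$ and the inequality holds. Otherwise it follows from the boundedness of $\phi$. ∎

Let $\Phi_{>r}(S)$ be the part of (10) with $c(H)>r$. The next lemma bounds it without estimating its terms separately, which is why no smallness condition is needed. Let $s_r$ be the least number of edges in a connected subgraph of $G$ of rank at least $r$, or $\infty$ if there is none. Thus $s_1=g$.

**Lemma 10.** *Fix $r\ge0$ and $\eta\in(0,1)$. For every sufficiently large fixed $r'$, independent of $G$, and for $|z|\le\sigma'$,*

$$|\Phi_{>r'}(E)|\le C\min\Big\{N\eta^{s_{r+1}},\ \sum_{\text{cycles }\gamma\subseteq G}\eta^{|\gamma|}\Big\}.$$

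*Proof.* Put $\theta=(\sigma'/\sigma)^{1/\Delta}$, and choose $k$ with $\theta^k\le\eta$. If $r'$ is large in terms of $k,r,\Delta$, then

$$\begin{gathered}\text{every connected }H\subseteq G\text{ with }c(H)>r'\text{ has a connected subgraph}\\ \text{of rank at least }r+1\text{ with at most }|H|/k\text{ edges.}\end{gathered} \tag{11}$$

Indeed, the Erdős–Pósa theorem [21] states that a graph without $n$ disjoint cycles becomes a forest after deletion of $O(n\log n)$ nodes. Its rank is then $O(\Delta n\log n)$. So $H$ may be assumed to contain $2n$ disjoint cycles, where $n=k(3r+1)$. The $n$ shortest have at most $|H|/n$ edges each.

Mark one node on each of these $n$ cycles, and traverse $H$ by a closed tour using every edge twice. Some $r+1$ consecutive marks lie on a stretch of length at most $2r|H|/n$. This stretch and the corresponding cycles prove (11).

For $e\in S\subseteq E$, (10) gives

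$$\Phi_{>r'}(S)-\Phi_{>r'}(S-e)=\log\frac{R(S)}{R(S-e)}-\sum_{\substack{e\in H\subseteq S\\ c(H)\le r'}}\phi(H). \tag{12}$$

The right side is bounded by $C$ on $|z|\le\sigma$, by Lemma 6 and the complex readings of Lemmas 8(a) and 9. Let $H_S$ be a smallest loop in $S$ of rank greater than $r'$. By Lemma 9, the left side vanishes at 0 to order at least $|H_S|/\Delta$. The Schwarz lemma bounds (12) by $C\theta^{|H_S|}$ on $|z|\le\sigma'$. The constant depends on $r'$, but $\theta$ does not.

Start from $S=E$. While $H_S$ exists, (11) shows that $|H_S|\ge ks_{r+1}$ and that $S$ contains a cycle $\gamma$ with $|H_S|\ge k|\gamma|$. Delete an edge of $\gamma$. This changes $\Phi_{>r'}$ by at most $C\min\{\eta^{s_{r+1}},\eta^{|\gamma|}\}$. There are at most $\Delta N$ steps, no cycle is chosen twice, and $\Phi_{>r'}=0$ at the end. ∎

**Theorem 11** (Truncation by cycle rank). *For fixed $r\ge0$, let*

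$$Z^{[r]}:=Z_*\exp\sum_{H\subseteq G,\ c(H)\le r}\phi(H).$$

*Then $|\log(Z/Z^{[r]})|\le CN\rho^{s_{r+1}}$. In particular, for every $k$ there is $r=r(k,\Delta)$ for which the error is at most $CN\rho^{kg}$.*

*Proof.* Apply Lemma 10 with $\eta=\rho$ and $r'\ge r$. The loops with $r<c(H)\le r'$ have at least $s_{r+1}$ edges, as do the clusters in their sums $\omega(H)$. Lemmas 9 and 8(a) bound their contribution. The last claim follows from (11) with $r=0$. ∎

## 6 Accuracy of the asymptotic Bethe approximations

### 6.1 The coefficients of the series

The formula for $g_0$ below was obtained in [1] under non-degeneracy assumptions on the minima. Mori [3, Chapter 5] observed that a loop of rank $c$ contributes at order $M^{1-c}$, and the count of embeddings used here is standard for random covers [22]. What is needed in addition is a convergent formula for every coefficient.

**Theorem 12** (Expansion for graph covers). *One has $Z_*=Z_{\rm Bethe}$, and (3) holds with $g_0=\frac12\log\zeta(\boldsymbol u)$, with $g_{2k+1}=0$, and with*

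$$g_{2k}=\sum_{\substack{\text{loops }H\subseteq G\\c(H)=k+1}}\mathcal Z(H)+\sum_{\substack{\mathbf H\text{ not plain}\\c(\mathbf H)\le k+1}}\kappa_k(\mathbf H)\prod_j\mathcal Z(H_j). \tag{13}$$

*The numbers $\kappa_k(\mathbf H)$, defined in the proof, are purely combinatorial and satisfy $|\kappa_k(\mathbf H)|\le C_k|\mathbf H|^{2k}$.*

*Proof.* Put $\mathcal G_M(z)=\mathbb E[Z(M;z)]/Z_*(z)^M$. A cover is zero-free with the same parameters as $G$, and its messages are lifts of those of $G$.

*Step 1: the formal series.* Let $H$ be a possibly disconnected graph over $G$ with $v(H)$ nodes and minimum degree at least two. Let $n_o$ and $n_e$ be the sizes of its fibers over nodes and edges, and put

$$\Psi(H;x)=\frac{\prod_o\prod_{0\le t<n_o}(1-tx)}{\prod_e\prod_{0\le t<n_e}(1-tx)}.$$

If $|H|\le n$, this is a product of at most $2n$ factors $(1-tx)^{\pm1}$ with $t\le n$. Hence

$$|\Psi(H;x)|\le2\qquad\text{for }|x|\le1/(4n^2). \tag{14}$$

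When all $n_o\le M$, the expected number of embeddings of $H$ in $\tilde G$ over $G$ is $x^{|H|-v(H)}\Psi(H;x)$ at $x=1/M$. By (4),

$$\mathcal G_M=\sum_H\frac{\mathcal Z(H)}{|\operatorname{Aut}H|}\,x^{|H|-v(H)}\Psi(H;x),\qquad x=1/M, \tag{15}$$

where the sum includes the empty graph and is restricted to $n_o\le M$. Without that restriction, (5) shows that (15) defines a formal power series $\mathcal G(z,x)$.

For loops $H_1,\dots,H_p$ and $B\subseteq\{1,\dots,p\}$, let $H_B$ be the disjoint union of the $H_j$ with $j\in B$. Define the cumulant

$$\Psi^{\rm c}=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\Psi(H_B;x),$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,p\}$. By the exponential formula, the coefficient of $x^k$ in $\log\mathcal G$ is $\sum_{\mathbf H}\kappa_k(\mathbf H)\prod_j\mathcal Z(H_j)$, where

$$\kappa_k(\mathbf H):=[x^k]\ \frac{x^{c(\mathbf H)-p}\,\Psi^{\rm c}}{p!\prod_j|\operatorname{Aut}H_j|}.$$

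The coefficient of $x^l$ in $\log\prod_{t<n}(1-tx)$ is a polynomial of degree $l+1$ in $n$, and fiber sizes are additive. Möbius inversion therefore gives

$$\Psi(H_B;x)=\prod_{\varnothing\ne B'\subseteq B}(1+y_{B'}),\qquad y_{B'}=O(x^{|B'|-1}).$$

Moreover, $y_{B'}=0$ unless the images of the loops indexed by $B'$ have a common node.

The cumulant $\Psi^{\rm c}$ is the sum of $\prod y_{B'}$ over the connected hypergraphs on $\{1,\dots,p\}$. It vanishes unless $\mathbf H$ is a cluster, and it is $O(x^{p-1})$. Thus $\kappa_k(\mathbf H)=0$ when $c(\mathbf H)>k+1$. The bound on $\kappa_k$ follows from (14) and Cauchy's estimate. For a plain cluster, $\Psi=1$ and the automorphism group is trivial.

So the coefficient of $x^k$ in $\log\mathcal G$ is the right side of (13). By Lemma 8(a), it converges uniformly on $|z|\le\sigma$ to a function $g_{2k}(z)$ that is analytic in the interior. Consequently $\mathcal G=\sum_jh_j(z)x^j$, where each $h_j$ is bounded and analytic on $|z|<\sigma$.

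For $k=0$, the clusters are the cycles over $G$. The $l$-th power of a primitive closed walk has $l$ automorphisms, and its two orientations give the same loop. Comparison with (1) gives $g_0=\frac12\log\zeta(\boldsymbol u)$.

*Step 2: a polynomial bound.* For the rest of this proof, constants may depend on $G$. Apply Lemma 10 and the complex readings of Lemmas 8(c) and 9 to $\tilde G$. For $|z|\le\sigma'$, they give

$$\Big|\log\frac{Z(\tilde G)}{Z_*^M}\Big|\le\sum_{\text{cycles }\gamma\subseteq\tilde G}\beta(\gamma),\qquad\beta(\gamma):=C\big(\alpha(\gamma)+(2\Delta)^{-|\gamma|}\big).$$

The number $\beta(\gamma)$ depends only on the closed walk in $G$ below $\gamma$. By (6) and Lemma 7, its sum over the closed walks from any given node is at most a constant $\beta^*$.

Reveal each matching of the cover one edge at a time. Suppose that a copy of $i$ chooses among $t$ free copies of $a$, and let $Y$ be the total $\beta$-weight of the cycles completed by this choice. A closed walk from $i$ that ends with the edge from $a$ has at most one lift up to that last edge. It is therefore completed by at most one of the $t$ choices.

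Thus $0\le Y\le\beta^*$ and $\mathbb E[Y\mid\text{past}]\le\beta^*/t$. Convexity gives $\mathbb E[e^Y\mid\text{past}]\le1+e^{\beta^*}/t$. Multiplying these bounds, one obtains, for $M\ge2$,

$$\max_{|z|\le\sigma'}|\mathcal G_M(z)|\le\prod_{t=1}^M\big(1+e^{\beta^*}/t\big)^{|E|}\le M^C. \tag{16}$$

*Step 3: truncation.* Fix $k$. Let $[h]_D$ denote the Taylor polynomial of $h$ of degree $D$, evaluated at $z_0$. Then

$$|h(z_0)-[h]_D|\le C(z_0/\sigma')^D\max_{|z|\le\sigma'}|h|.$$

Take $D=\lceil C'\log M\rceil$. By (16), $C'$ can be chosen so that this error is $O(M^{-k-1})$ for $h=\mathcal G_M$ and for each fixed $h_j$.

Put $n=\Delta D$, which is at most $M$ for large $M$. By (5) and (15), $[\mathcal G_M]_D=\Gamma(1/M)$, where

$$\Gamma(x)=\sum_{|H|\le n}\frac{[\mathcal Z(H)]_D}{|\operatorname{Aut}H|}\,x^{|H|-v(H)}\Psi(H;x)=\sum_j[h_j]_D\,x^j.$$

A graph over $G$ with $v$ labeled nodes and $\ell$ edges is specified by the images of its nodes, their used legs, and a matching of these legs. There are at most $C^v\ell!$ choices. For $v\le\ell\le n$, the corresponding sum of $1/|\operatorname{Aut}H|$ is thus at most $C^v\ell!/v!\le C^nn^{\ell-v}$.

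Since $|[\mathcal Z(H)]_D|\le C^n$, (14) gives $|\Gamma(x)|\le C^n$ on $|x|\le1/(4n^2)$. Cauchy's estimate yields

$$\Gamma(1/M)=\sum_{j<J}[h_j]_DM^{-j}+O\big(C^n(4n^2/M)^J\big).$$

As $n=O(\log M)$, the last term is $O(M^{-k-1})$ for a sufficiently large fixed $J$. Therefore

$$\mathcal G_M(z_0)=\sum_{j\le k}h_j(z_0)M^{-j}+O(M^{-k-1}),\qquad h_0(z_0)=e^{g_0}>0.$$

By (2), $Z_*=Z_{\rm Bethe}$. Taking logarithms completes the proof. ∎

In particular, $Z_{\rm AB}^{(2)}=Z_{\rm AB}^{(1)}$. Loops with nodes of degree three were guessed in [1] to enter at order 2. By (13), they first enter at order 3.

### 6.2 Error exponents of all orders

For $\varepsilon\in(0,1)$, define the total weight of the cycles by

$$\Lambda=\sum_{\text{cycles }\gamma\subseteq G}\ \prod_{(i,a,j)\text{ along }\gamma}\max\{\|u^a_{i\to j}\|,\varepsilon\}.$$

For a binary model whose correlations all have modulus at least $\varepsilon$, this is $\sum_\gamma|\mathcal Z(\gamma)|$.

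**Theorem 13** (Main theorem). *Let $G$ be a zero-free factor graph of girth $g$. Let $A$ and $\rho_0\in(0,1)$ satisfy (7), as is always possible by Lemma 7, and let $\rho\in(\rho_0,1)$. Then, for every $m\ge0$,*

$$\Big|\log\frac Z{Z_{\rm AB}^{(m)}}\Big|\le C\rho^{\tau_mg}\min\{N\rho^g,\Lambda\},\qquad \tau_m=\begin{cases}0,&m=0,\\ 1/2,&m=1,2,\\ 1,&m\ge3.\end{cases} \tag{17}$$

*Furthermore,*

$$\Big|\log\frac Z{Z_{\rm Bethe}}-\sum_{\text{cycles }\gamma\subseteq G}\mathcal Z(\gamma)\Big|\le C\rho^{g/2}\Lambda. \tag{18}$$

*The constant $C$ depends only on the parameters $(q,\Delta,\delta,z_0)$ and on $m,A,\rho_0,\rho,\varepsilon$.*

*Proof.* Let $r=\lceil m/2\rceil$. Apply Lemma 10 with first parameter 0 and $\eta=\min\{\rho^2,\rho\sqrt\varepsilon\}$. Since the term of $\gamma$ in $\Lambda$ is at least $\varepsilon^{|\gamma|/2}$, there is $r'>r$ such that

$$|\Phi_{>r'}(E)|\le C\rho^g\min\{N\rho^g,\Lambda\}.$$

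By Theorem 12, $\log(Z_{\rm AB}^{(m)}/Z_{\rm Bethe})=\sum_{k<r}g_{2k}$. Subtracting this from (10) gives

$$\begin{aligned}\log\frac Z{Z_{\rm AB}^{(m)}}={}&\sum_{r<c(H)\le r'}\mathcal Z(H)+\sum_{c(H)\le r'}\big(\phi(H)-\mathcal Z(H)\big)\\&-\sum_{k<r}\ \sum_{\mathbf H\text{ not plain}}\kappa_k(\mathbf H)\prod_j\mathcal Z(H_j)+\Phi_{>r'}(E),\end{aligned} \tag{19}$$

where $H$ runs over the loops contained in $G$.

The loops in the first sum have $\tau(H)\ge\tau_m$. By Lemma 9 and Theorem 12, the second and third sums are bounded by $C\sum|\mathbf H|^{2r}w(\mathbf H)$, taken over clusters of bounded rank with $\tau(\mathbf H)=1$.

Lemma 8(a) and (b) bound these three sums by $CN\rho^{(1+\tau_m)g}$. Lemma 8(c) also bounds them by $C\rho^{\tau_mg}\sum_\gamma\alpha(\gamma)$. When $m=0$, the plain cycles are covered here by $|\mathcal Z(\gamma)|\le C\alpha(\gamma)$.

Finally, $\|U(P)\|\le C\|u(P)\|$, and cutting a cycle into at most $K$ walks omits at most $K$ of its correlation matrices. Each omission costs at most a factor $1/\varepsilon$. Hence $\sum_\gamma\alpha(\gamma)\le C\Lambda$, which proves (17). For (18), take $m=0$ in (19) and move the plain cycles to the left side. ∎

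When the weights of the cycles cannot cancel, the theorem compares the errors directly.

**Corollary 14.** *Consider the Ising model of Example 3(a) on any graph of maximum degree $\Delta$, or the hard-core model with $0<\lambda<\lambda_c$ on any bipartite graph of maximum degree $\Delta$. For every $m\ge1$, there are $C$, $g^*$ and $\rho<1$, independent of the graph, such that*

$$\Big|\log\frac Z{Z_{\rm AB}^{(m)}}\Big|\le C\rho^{\tau_mg}\log\frac Z{Z_{\rm Bethe}}\qquad\text{whenever }g\ge g^*.$$

*Proof.* The scalar correlation at $a$ is $\det(b_a)/\sqrt{b_i(0)b_i(1)b_j(0)b_j(1)}$. It has the sign of $\det f_a$. Its modulus is bounded below by some $\varepsilon>0$, because $|\det f_a|$ and the messages $m_{i\to a}$ are bounded below. Every cycle therefore has positive weight, and $\Lambda=\sum_\gamma\mathcal Z(\gamma)$. For large $g$, (18) gives $\log(Z/Z_{\rm Bethe})\ge\Lambda/2$. Now apply (17). ∎

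For these models, $\log(Z/Z_{\rm Bethe})=(\frac12+o(1))\log\zeta(\boldsymbol u)$ along every sequence of graphs with $g\to\infty$, however fast $N$ grows.

**Example 15** (Optimality of the exponents). Take the three-state Potts model with $f_i=1/3$ and $f_a(x,x')=1+t(3\cdot\mathbf 1[x=x']-1)$. Fix $t>0$ small enough for Example 3(c), and let $\varepsilon\le t$. Then $Z_{\rm Bethe}=1$, and each correlation matrix is $t$ times the same projection of rank two. Put $y=t^n$.

First let $G$ be a cycle with $n$ factor nodes. Then $g=2n$, $\Lambda=y$ and $Z=1+2y$. The transfer matrix around the cycle has eigenvalues $1,y,y$. Averaging over permutations projects its $M$-th tensor power onto the symmetric tensors, a known computation recalled in [10]. Hence $\mathbb E[Z(M)]=\sum_{j=0}^M(j+1)y^j$. This converges exponentially fast to $(1-y)^{-2}$, so $g_k=0$ for all $k\ge1$. Consequently

$$Z/Z_{\rm AB}^{(m)}=1-3y^2+2y^3\qquad\text{for every }m\ge1.$$

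The error has order $(\sqrt t)^{g}$ for $m=0$ and order $(\sqrt t)^{2g}$ for every $m\ge1$.

Next let $G$ consist of two variable nodes joined by three paths, each with $n$ factor nodes. Then $g=4n$, $\Lambda=3y^2$ and

$$Z=\tfrac13(1+2y)^3+\tfrac23(1-y)^3=1+6y^2+2y^3.$$

A closed walk traverses an even number of these paths, so $\frac12\log\zeta(\boldsymbol u)=6y^2+O(y^4)$. For $m=1,2$, the error is asymptotic to $2y^3=2(\sqrt t)^{3g/2}$.

In both families $N=O(g)$. For large $n$, (7) holds with any $\rho_0\in(\sqrt t,1)$ and a fixed $A$. Hence no $\tau_m$ can be increased in either of the two bounds in (17). ∎

**Remark 16.** The guaranteed exponent of $Z_{\rm AB}^{(m)}$ thus stops improving at $m=3$. The obstruction comes from clusters that are not plain, such as a cycle traversed twice. The approximations $Z^{[r]}$ of Theorem 11 use only subgraphs of $G$ and have no such limit. No claim is made here about the cost of computing them.

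The range of activities in Corollary 14 is the full range in which the zeta series converges for all the graphs considered. At $\lambda=\lambda_c$, a $\Delta$-regular bipartite graph has $(\Delta-1)\|u\|=1$, and (1) diverges. Phases with several minima of the Bethe free energy, such as the low-temperature Ising model in zero field, are not treated here.

## References

[1] R. Mori and T. Tanaka, "New generalizations of the Bethe approximation via asymptotic expansion," arXiv:1210.2592, 2012.

[2] P. O. Vontobel, "Counting in graph covers: A combinatorial characterization of the Bethe entropy function," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] R. Mori, "New understanding of the Bethe approximation and the replica method," Ph.D. thesis, arXiv:1303.2168, 2013.

[4] A. Montanari and T. Rizzo, "How to compute loop corrections to Bethe approximation," arXiv:cond-mat/0506769, 2005.

[5] A. Altieri et al., "Loop expansion around the Bethe approximation through the $M$-layer construction," arXiv:1707.08499, 2017.

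[6] N. Macris and M. Vuffray, "Beyond the Bethe free energy of LDPC codes via polymer expansions," arXiv:1202.2774, 2012.

[7] S. Midha and Y. F. Zhang, "Beyond belief propagation: Cluster-corrected tensor network contraction with exponential convergence," arXiv:2510.02290, 2025.

[8] S. Midha, G. M. Sommers, J. Tindall and D. A. Abanin, "Belief propagation and tensor network expansions for many-body quantum systems: Rigorous results and fundamental limits," arXiv:2604.03228, 2026.

[9] D. Dong and V. Jain, "Optimal girth-dependent bounds for the Bethe approximation of the permanent," arXiv:2609.02017, 2026.

[10] Y. Watanabe, "The geometry of exact recovery in belief propagation," arXiv:2612.35983, 2026.

[11] Y. Watanabe and K. Fukumizu, "Loopy belief propagation, Bethe free energy and graph zeta function," arXiv:1103.0605, 2011.

[12] A. Barvinok, *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

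[13] M. Abért and T. Hubai, "Benjamini–Schramm convergence and the distribution of chromatic roots for sparse graphs," arXiv:1201.3861, 2012.

[14] T. D. Lee and C. N. Yang, "Statistical theory of equations of state and phase transitions. II," *Phys. Rev.*, vol. 87, 1952.

[15] H. Peters and G. Regts, "On a conjecture of Sokal concerning roots of the independence polynomial," *Michigan Math. J.*, vol. 68, 2019; arXiv:1701.08049.

[16] R. Kotecký and D. Preiss, "Cluster expansion for abstract polymer models," *Commun. Math. Phys.*, vol. 103, 1986.

[17] Z. Chen, K. Liu and E. Vigoda, "Spectral independence via stability and applications to Holant-type problems," arXiv:2106.03366, 2021.

[18] G. Regts, "Absence of zeros implies strong spatial mixing," *Probab. Theory Related Fields*, vol. 186, 2023.

[19] M. Chertkov and V. Y. Chernyak, "Loop series for discrete statistical models on graphs," *J. Stat. Mech.*, P06009, 2006.

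[20] M. Welling, A. E. Gelfand and A. Ihler, "A cluster-cumulant expansion at the fixed points of belief propagation," in *Proc. UAI*, 2012.

[21] P. Erdős and L. Pósa, "On independent circuits contained in a graph," *Canad. J. Math.*, vol. 17, 1965.

[22] N. Linial and D. Puder, "Word maps and spectra of random graph lifts," *Random Structures Algorithms*, vol. 37, 2010.
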